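# A Treewidth Dichotomy for Weighted Model Counting with Boolean Constraints through Flattening Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model counting for clauses is fixed-parameter tractable in the treewidth of the incidence graph. Tensor-network methods extend this to constraints that factor along every tree with small bond dimension, that is, to constraints whose matrix flattenings all have small rank. We ask whether any other method can handle more.

We classify all sets of rational-valued Boolean constraints, finite or infinite, for which the weighted count of a single constraint takes polynomial time. There is a randomized fixed-parameter algorithm if constraints of size $s$ have flattening rank $s^{o(1)}$, or if every constraint is a product of unary functions, equalities and disequalities. In every other case there is none, assuming a nonuniform, almost-everywhere form of FPT ≠ #W[1]. The same holds for unweighted counting over relations, with affine relations as the exceptional class. For each finite set outside the exceptional class, the largest flattening rank is the optimal base of the running time on path decompositions, assuming the primal pathwidth SETH. Both lower bounds come from an unconditional simulation, in which copies of any constraint of flattening rank $r$ act as a tensor index of dimension $r$.

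**Keywords:** Weighted Model Counting, Tensor Network Contraction, Tree Decomposition, Flattening Rank

## 1. Introduction

Weighted model counting asks for the total weight of the solutions of a set of constraints, and is a common target for problems in inference and reliability. For CNF formulas whose incidence graph has treewidth $w$, it takes time $2^{O(w)}$ times a polynomial [2, 3]. Applications also use parity, cardinality, ordering and other constraints of large arity. If arbitrary Boolean constraints are allowed, the problem is W[1]-hard in $w$ [4].

Dudek, Dueñas-Osorio and Vardi [1] approach counting through tensor networks. Their **Factor-Tree** method replaces each constraint by a tree of small tensors, shaped by a tree decomposition of the instance. The method needs constraints that are *tree factorable*, meaning that such a replacement exists along every tree. Related sufficient conditions are known for symmetric constraints [5] and for constraints with narrow decision diagrams in every variable order [6]. Lower bounds are known for particular families, notably degree constraints [7, 8]. The classical counting dichotomies [10, 11] and their recent tensor-network counterpart [12] separate polynomial time from #P-hardness without a width parameter. To our knowledge, no classification by treewidth was known for general sets of constraints.

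The main contribution of this work is such a classification. It shows that tree factorability, with a bond dimension that may grow slowly, is essentially necessary. The relevant measure is the *flattening rank* of a constraint: the largest rank of a matrix obtained by dividing its arguments into rows and columns. We consider Boolean variables and rational weights, and assume that a single constraint can be counted in polynomial time. Products of unary functions, equalities and disequalities are easy on all graphs. For every other set of constraints, we prove the following.

- If constraints of size $s$ have flattening rank $s^{o(1)}$, there is a randomized fixed-parameter algorithm. Otherwise, such an algorithm would give circuits of size $f(k)m^{O(1)}$ that count $k$-cliques in $m$-vertex graphs, for all $k$ and infinitely many $m$. If constraints of high rank can be constructed efficiently, the problem is #W[1]-hard under randomized reductions.
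- If the set is finite and its largest flattening rank is $r$, counting on a path decomposition of width $w$ takes time $r^w$ times a polynomial. A smaller base for any one such set would give a smaller base for all of them, and would refute the primal pathwidth SETH of Lampis [13].

Both statements also hold for unweighted counting over any set of relations that are not all affine.

The lower bounds come from a converse to **Factor-Tree**, which we call the **Constraint-Track** method. A constraint of flattening rank $r$ can pass an $r$-dimensional state from some of its arguments to the others, while occupying only one vertex of a bag. The difficulty is to read and write this state. It is spread over many Boolean variables in an arbitrary way, and a direct decoding gadget has width that grows with $r$. We instead pass the state along a chain of copies of the constraint, and let a single control bit choose where in the chain a fixed assignment is injected. A weighted sum over these choices produces any desired state.

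Section 2 fixes notation and Section 3 introduces flattening rank. Section 4 gives the algorithm and Section 5 presents the **Constraint-Track** method. Section 6 derives the classification, and Section 7 concludes.

## 2. Preliminaries: Decompositions and Constraint Languages

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. The *width* is the largest bag size minus one. A *path decomposition* is one whose tree is a path. Every clique lies in some bag.

**Lemma 1.** *Let $G$ have a tree (path) decomposition of width $w$. Add to $G$ disjoint graphs $H_1,H_2,\dots$ of pathwidth at most $h$, with no edges between them, such that the neighbors in $G$ of each $H_i$ lie in one bag. The result has a tree (path) decomposition of width at most $w+h+1$.*

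*Proof.* Let $\beta$ be the bag for $H_i$. Add $\beta$ to every bag of a path decomposition of $H_i$. In a tree, attach this path to $\beta$. In a path, insert it directly after $\beta$. ∎

A *tensor* is a rational-valued function of finitely many indices with finite domains. Its *arity* is the number of indices. (This is called rank in [1]. Here rank always means matrix rank.) In a *tensor network* $N$, every index occurs in exactly two tensors. The *contraction* $Z(N)$ is the sum, over all assignments to the indices, of the product of the tensors. The *line graph* of $N$ has the indices as vertices, adjacent when they share a tensor.

A *constraint* is a tensor $A:\{0,1\}^X\to\mathbb Q$, and a *relation* is a constraint with values in $\{0,1\}$. A *probe* on $U\subseteq X$ is a vector $\bigotimes_{i\in U}v_i$ with $v_i\in\mathbb Q^2$. The unit vector $\mathbf e_a$ of an assignment $a$ is a probe.

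**Definition 1 (Language).** A *language* $\Gamma$ is a set of constraints, each with an encoding whose size $|A|$ is at least its arity, such that $\langle A,v\rangle$ can be computed in polynomial time from $A\in\Gamma$ and a probe $v$ on all its indices.

Tables, symmetric functions, decision diagrams and d-DNNF circuits all meet this requirement. It says that weighted counting is easy for a single constraint on distinct variables, which is an instance of treewidth one.

**Definition 2 (Weighted Model Count).** An instance $\varphi$ of $\mathrm{WMC}(\Gamma)$ consists of Boolean variables $x$ with rational weights $W(x,0),W(x,1)$, and members of $\Gamma$ applied to tuples of variables, possibly with repetition. Its count is
$$Z(\varphi)=\sum_\tau\ \prod_x W(x,\tau(x))\prod_{A(x_1,\dots,x_n)\in\varphi}A(\tau(x_1),\dots,\tau(x_n)).$$
The *incidence graph* joins each applied constraint to its variables, with one edge per occurrence. Decompositions of $\varphi$ are decompositions of this graph. The problem $\mathrm{MC}(\Gamma)$ is the case where all weights are 1.

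A constraint is of *product type* if it is a product of constants, unary functions, equalities and disequalities of its arguments. A relation is *affine* if it is defined by linear equations over $\mathbb F_2$. A language has one of these properties if all its members do. Relations of product type are affine.

A *gadget* is an instance with some variables marked as terminals. It *realizes* the function of the terminals obtained by summing over the other variables. Weights multiply when gadgets are glued together. In particular, weights realize all unary functions, including the *pins* that force a variable to 0 or to 1.

A *fixed-parameter algorithm* runs in time $f(w)|\varphi|^{O(1)}$ on instances of width $w$. We do not require $f$ to be computable. Randomized algorithms have bounded error.

## 3. An Introduction to Flattening Rank

### 3.1 State Spaces

**Definition 3 (Flattening Rank).** For a constraint $A$ on $X$ and a set $U\subseteq X$, the *flattening* $M_U$ is the matrix of values of $A$ with rows indexed by $\{0,1\}^U$ and columns by $\{0,1\}^{X\setminus U}$. The *flattening rank* is $\rho(A)=\max_U\operatorname{rank}M_U$. For a language, $\rho_\Gamma(s)$ is the maximum of 2 and all $\rho(A)$ with $A\in\Gamma$ and $|A|\le s$.

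By the theory of Hierarchical Tucker representations [14], $A$ factors along every tree with bond dimension $r$ exactly when $\rho(A)\le r$. The tree-factorable Boolean tensors of [1] are thus those with $\rho(A)\le2$.

The *state space* $V_U$ is the quotient of $\mathbb Q^{\{0,1\}^U}$ by the vectors $v$ with $v^{\mathsf T}M_U=0$. Its dimension is $\operatorname{rank}M_U$. If contracting $A$ with $v$ gives zero, then so does contracting it with $v\otimes v'$. For disjoint $U$ and $U'$, the tensor product therefore induces a bilinear *merge map*
$$V_U\times V_{U'}\to V_{U\cup U'}.$$
These objects can be found by random evaluation, as in the learning of multiplicity automata [15].

**Lemma 2.** *Given a member $A$ of a language, a set $U$ and an integer $\ell$, one can compute $\min(\ell,\operatorname{rank}M_U)$ in randomized time $\mathrm{poly}(|A|,\ell)$. If $\operatorname{rank}M_U\le\ell$, one also obtains probes that form a basis of $V_U$. The coordinates of any probe on $U$ can then be computed in polynomial time.*

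*Proof.* Let $n$ be the arity. Choose probes $v_1,\dots,v_\ell$ on $U$ and $v'_1,\dots,v'_\ell$ on $X\setminus U$ whose factors have random $b$-bit entries. Let $H_{ij}=\langle A,v_i\otimes v'_j\rangle$. The leading minor of $H$ of order $\min(\ell,\operatorname{rank}M_U)$ is a polynomial of degree at most $\ell n$ in these entries. It is nonzero for suitable unit probes. By the Schwartz–Zippel lemma, $H$ has this rank except with probability $\ell n2^{-b}$, which we can make exponentially small.

If $H$ and $M_U$ have equal rank, then the $v_i$ span $V_U$, and an element of $V_U$ is determined by its values against the $v'_j$. A basis and coordinates are found by Gaussian elimination. ∎

A tensor product of probes is a probe, so Lemma 2 also computes the merge maps. If the rank is unknown, we double $\ell$ until it exceeds the rank.

### 3.2 Finding a Flattening of High Rank

A constraint has exponentially many flattenings, but random ones estimate the maximum rank up to a fixed power. The proof uses the idea of a cone-closed basis from identity testing [16].

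**Lemma 3.** *For uniformly random $U\subseteq X$, we have $\operatorname{rank}M_U\ge\rho(A)^{1/4}$ with probability at least $1/4$.*

*Proof.* Let $M$ be a flattening of rank $d$ between index sets $I$ and $J$, and split $I=I_1\sqcup I_2$. Let $d_1$ be the largest rank between $I_1$ and $J$ that remains after contracting $I_2$ with a probe. Define $d_2$ symmetrically. We first show that $d\le d_1d_2$.

Number the indices, and let $f(z)=\sum_a M(a,\cdot)\prod_{i\in I}z_i^{a_i}$. The derivatives $\partial_Sf$, for $S\subseteq I$, arise from the rows of $M$ by a unitriangular transformation. They thus span a space of dimension $d$ over $\mathbb Q(z)$. Order the sets $S$ by $\sum_{i\in S}2^i$. Call $S$ *new* if $\partial_Sf$ is outside the span of the earlier derivatives. There are $d$ new sets.

Suppose $S$ is not new and $i\notin S$. Differentiate the linear dependency for $S$ by $z_i$. Since $f$ is multilinear, this expresses $\partial_{S\cup\{i\}}f$ by earlier derivatives. Hence subsets of new sets are new. It follows that $d\le n_1n_2$, where $n_j$ counts the new subsets of $I_j$.

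The derivatives for the new subsets of $I_1$ stay independent at some rational point $z$. There they lie in the row space of the matrix obtained by contracting $I_2$ with $\bigotimes_{i\in I_2}(1,z_i)$. So $n_1\le d_1$, and likewise $n_2\le d_2$.

Now take $d=\rho(A)$. By symmetry, with probability at least $1/2$ some probe on $I\setminus U$ leaves rank at least $d^{1/2}$ between $I\cap U$ and $J$. Fix that probe and apply the same argument to $J$. With conditional probability at least $1/2$, some probe on $J\cap U$ leaves rank at least $d^{1/4}$ between $I\cap U$ and $J\setminus U$. This last matrix is obtained from $M_U$ by linear maps on its rows and columns. ∎

## 4. From Low Flattening Rank to Efficient Counting

The following theorem is **Factor-Tree** with a general bond dimension, where Lemma 2 supplies the factors. We give it as a dynamic program because Section 6.2 uses the individual steps.

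**Theorem 4.** *Let $\Gamma$ be a language, and let $\varphi$ be an instance whose constraints have flattening rank at most $r$, where $r\ge2$. Given a tree decomposition of width $w$, one can compute $Z(\varphi)$ in randomized time $r^{2w}\,\mathrm{poly}(|\varphi|,r)$. Given a path decomposition, the time is $r^{w}\,\mathrm{poly}(|\varphi|,r)$. For finite $\Gamma$ the algorithm is deterministic.*

*Proof.* As in [1], regard the edges of the incidence graph as Boolean indices. A variable $x$ becomes the tensor with value $W(x,b)$ when all its indices equal $b$, and 0 otherwise. (An isolated variable becomes the scalar $W(x,0)+W(x,1)$.) These tensors have explicit state spaces of dimension at most 2. Every vertex $v$ now carries a tensor $A_v$, and the contraction is $Z(\varphi)$.

Make the decomposition nice, with empty root and leaf bags and one node introducing each edge [17]. For a node $t$, let $U(t,v)$ be the set of edges at $v$ introduced in the subtree of $t$. Consider the vector
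$$\sum_\sigma\ \prod_{v\text{ forgotten}}A_v(\sigma)\ \bigotimes_{v\in\mathrm{bag}(t)}\mathbf e_{\sigma|U(t,v)},$$
where $\sigma$ ranges over assignments to the edges introduced in that subtree. We store its image in $\bigotimes_vV_{U(t,v)}$, where each factor is a state space of $A_v$. This table has at most $r^{w+1}$ entries, and at the root it is $Z(\varphi)$.

Introducing $v$ tensors the table with the class of $1$ in $V_\emptyset$. Forgetting $v$ applies the functional $\langle A_v,\cdot\rangle$ to its factor. Introducing an edge merges $\mathbf e_b$ into the factors of both endpoints and sums over $b\in\{0,1\}$. Each of these steps is a linear map on at most two factors, and costs $r^{w+O(1)}$ operations. A path decomposition has no other steps.

At a join, we combine tables $F(i)$ and $G(j)$ through the merge maps $T_v(i_v,j_v,l_v)$. Split the bag into three nearly equal groups, and write $i=(i_1,i_2,i_3)$, and likewise for $j$ and $l$. Apply the maps of the first group to $F$, one at a time, to get $F'(l_1,i_3;\,j_1,i_2)$. Apply those of the second group to $G$ to get $G'(j_1,i_2;\,l_2,j_3)$. Multiply these two matrices, and then apply the maps of the third group. The matrices have dimension at most $r^{2\lceil(w+1)/3\rceil}$, so their product costs $r^{2w+O(1)}$ operations.

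After clearing denominators in the local maps, each table entry is a sum of at most exponentially many products of polynomially many integers of polynomial length. All numbers therefore have polynomial length. For finite $\Gamma$, the state spaces and merge maps of the constraints are fixed in advance. ∎

The three-way split at a join is the source of the factor $4/3$ in [1]. The same split underlies Strassen's bound on asymptotic tensor rank [18].

## 5. The Constraint-Track Method for Simulating Tensor Networks

We now reverse the direction of **Factor-Tree** and turn a network with large index domains into a formula over given constraints.

**Theorem 5.** *Let $\Gamma$ be a language that is not of product type. There is a constant $c$ with the following property. Let $A\in\Gamma$ have a flattening of rank at least $m\ge2$. Let $N$ be a tensor network with domains of size at most $m$ and tensors of arity at most $k$, and suppose its line graph has a given tree (path) decomposition of width $w$.*

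*Then there is an instance $\varphi$ of $\mathrm{WMC}(\Gamma)$ with $Z(\varphi)=Z(N)$ and with a tree (path) decomposition of width at most $w+k+c$. After a randomized preprocessing of $A$ and the flattening in time $\mathrm{poly}(|A|,m)$, both can be constructed deterministically in time $\mathrm{poly}(|A|,m^k,|N|)$.*

The width does not depend on $m$ or on the arity of $A$. Before the proof, we show that $\Gamma$ supplies all functions of small arity.

### 5.1 Realizing Small Functions

**Lemma 6.** *If $\Gamma$ is not of product type, then every function of at most three Boolean variables is realized by a gadget with a bounded number of variables and constraints. The gadget can be computed in polynomial time.*

*Proof.* Fix $F\in\Gamma$ not of product type, and let $p(z)=\sum_aF(a)\prod_iz_i^{a_i}$. The irreducible factors of $p$ over $\mathbb Q$ are multilinear and use disjoint sets of variables. View each factor as a constraint on its own variables. If each were supported on a pair of complementary strings, $F$ would be of product type. So some factor $q$ has two strings in its support that agree at some index $i$ and differ at some index $j$. Write
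$$q=q_{00}+q_{10}z_i+q_{01}z_j+q_{11}z_iz_j,$$
so that
$$q_{00}q_{11}-q_{01}q_{10}=q\,\partial_i\partial_jq-\partial_iq\,\partial_jq.$$
This determinant is nonzero. Otherwise $q$ would divide one of the nonzero polynomials $\partial_iq$ and $\partial_jq$, each of which lacks a variable of $q$.

Since $a_i\oplus a_j$ takes both values on the support, at least three of the four coefficients are nonzero. Give the other arguments of $F$ weights $(1,z_l)$ at a rational point where these coefficients, the determinant and $p/q$ are all nonzero. This realizes an invertible $2\times2$ matrix $B$ with at least three nonzero entries.

Chaining gadgets multiplies matrices, and weights act as diagonal matrices. For $d>0$, the matrix $B\operatorname{diag}(1,d)B^{\mathsf T}$ is positive definite. Some column of $B$ has no zero entry, so the off-diagonal entry is nonzero for a suitable $d$. Scaling rows and columns gives $S=\begin{pmatrix}1&1\\1&\lambda\end{pmatrix}$ with $\lambda>1$. The matrix
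$$S\operatorname{diag}(1,d)\,S=\begin{pmatrix}1+d&1+d\lambda\\1+d\lambda&1+d\lambda^2\end{pmatrix}$$
has exactly one zero entry when $d=-1$ and when $d=-\lambda^{-2}$. After scaling, these two matrices are the clauses $x\lor y$ and $\neg x\lor\neg y$. Their conjunction is $x\ne y$, so all clauses with two literals are realized.

Finally, every function $h$ satisfies $h(x)=\prod_a\big(1+(h(a)-1)[x=a]\big)$. The factor for $a$ is realized by a fresh variable $u$ with weights $(1,h(a)-1)$ and the clauses $u\to(x_i=a_i)$. ∎

Similar constructions with free unary weights appear in [19], and the determinant test for variable-disjoint factors is from [20].

### 5.2 Turning a Constraint into an Index

*Proof of Theorem 5.* There are five parts. We (1) reduce $A$ to a constraint of suitable rank, (2) build from it an invertible operator on a space $V$, (3) realize every vector in a tensor power of $V$, (4) assemble $\varphi$, and (5) bound its width.

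**Part 1: Preprocessing the constraint.** Order the indices of $A$ so that the row indices of the given flattening come first. We consider only flattenings defined by prefixes of this order. While one of them has rank at least $2m$, pin the last index so that one of them keeps rank at least $m$. This is possible because the rank of a matrix is at most the sum of the ranks of its two halves. Lemma 2 performs the tests.

We obtain a constraint $A'$ whose prefix flattenings all have rank below $2m$. One of them, a matrix $M$ between index sets $I$ and $J$, has rank $r\ge m$. A copy of $A'$ is realized by one copy of $A$ with private pinned variables.

Let $K=MM^{\mathsf T}$. We compute a set $R\subseteq\{0,1\}^I$ indexing $r$ independent rows of $M$, and the $r\times r$ submatrices
$$G_1=K[R,R],\qquad G_2=(K^2)[R,R].$$
To do so, use the merge maps along the order to write $A'(x)=T_{1,x_1}\cdots T_{n,x_n}$, with matrices of dimension below $2m$. Splitting this product after $I$ gives $M=PQ$ with inner dimension $r$.

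The set $R$ is found by extending prefixes one index at a time, keeping a maximal set whose row vectors are independent. The matrix $P^{\mathsf T}P$ is found by iterating $Y\mapsto\sum_bT_{p,b}^{\mathsf T}YT_{p,b}$ over $p\in I$, and $QQ^{\mathsf T}$ is found symmetrically. Since $K=P(QQ^{\mathsf T})P^{\mathsf T}$, these give $G_1$ and $G_2$. This ends the preprocessing.

**Part 2: One stage of a track.** Two constraints $A'(x,y)$ and $A'(\hat x,y)$, summed over the shared block $y$, realize $K(\hat x,x)$. We call this gadget a *stage*.

Let $V$ be the column space of $M$. Because $M$ is real, it is injective on its row space, and $K$ is invertible on $V$. The vectors $u_a=K\mathbf e_a$, for $a\in R$, therefore form a basis of $V$. In this basis, $K$ acts by the matrix $G_1^{-1}G_2$, and the standard inner product has the invertible Gram matrix $G_2$. Let $(u_a^*)$ be the dual basis of $V$. Also, $K(a,a)>0$ for every $a\in R$.

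**Part 3: Realizing an arbitrary vector.** Let $1\le d\le k$, let $\psi\in V^{\otimes d}$, and put $L=r^d$. For $j=1,\dots,L$ in turn, choose $(a^j_1,\dots,a^j_d)\in R^d$ so that
$$v_j=\bigotimes_{i=1}^dK^{L-j+1}\mathbf e_{a^j_i}$$
is independent of $v_1,\dots,v_{j-1}$. Such a choice exists because, for each fixed $j$, the $L$ candidates form a basis of $V^{\otimes d}$. Write $\psi=\sum_j\theta_jv_j$ and set
$$t_j=\theta_j\Big/\prod_{l<j}\prod_{i=1}^dK(a^l_i,a^l_i).$$
These calculations take place in the coordinates of Part 2, in time polynomial in $L$ and the input length.

The gadget has $d$ *tracks* of $L$ stages each. Stage $j$ of track $i$ has input block $x^j_i$ and output block $\hat x^j_i$. The terminals are the blocks $\hat x^L_1,\dots,\hat x^L_d$. The tracks share control variables $c_1,\dots,c_{L+1}$. Using Lemma 6, we impose the following.

1. Pin $c_1=0$, $c_{L+1}=1$, and $x^1_i=a^1_i$.
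2. Give the pair $(c_j,c_{j+1})$ the value $1$ on $00$ and $11$, the value $t_j$ on $01$, and the value $0$ on $10$.
3. For $2\le j\le L$, if $c_j=1$, require $\hat x^{j-1}_i=x^j_i$. If $c_j=0$, require $\hat x^{j-1}_i=a^{j-1}_i$ and $x^j_i=a^j_i$.

Condition 3 is a product of ternary functions, one for each position in $I$. Each involves $c_j$ and one variable from each of the two blocks.

A control sequence contributes only if $c_1=\dots=c_j=0$ and $c_{j+1}=\dots=c_{L+1}=1$ for some $j$. It then has weight $t_j$. On track $i$, each stage $l<j$ has both ends fixed and contributes $K(a^l_i,a^l_i)$. Stages $j,\dots,L$ are connected in series and start from $a^j_i$. The gadget therefore realizes
$$\sum_{j=1}^Lt_j\Big(\prod_{l<j}\prod_{i=1}^dK(a^l_i,a^l_i)\Big)v_j=\psi.$$

**Part 4: Assembling the instance.** Pad the tensors of $N$ with zeros so that every domain is $R$. For each index, assign the basis $(u_a)$ to one of its two tensors and $(u^*_a)$ to the other. Read each tensor $B$ of arity $d\ge1$ as the coordinates of a vector in $V^{\otimes d}$ in its assigned bases, and realize that vector by Part 3. A tensor of arity zero becomes the weight of a fresh pinned variable.

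For each index of $N$, identify the terminal blocks of its two tracks. Summing over this block produces $\langle u_a,u^*_b\rangle=[a=b]$. Hence $Z(\varphi)=Z(N)$.

**Part 5: Bounding the width.** The gadget of Part 3 has pathwidth $d+O(1)$. To see this, sweep through the stages, keeping in the bag one copy of $A$ from each track and at most two control variables. Advance one track at a time. To advance a track, add its next copy of $A$, visit the variables between the two copies one position at a time, and drop the old copy. Each position involves at most two track variables and one gadget from Lemma 6. The private pinned variables and the gadgets for condition 2 are likewise visited one at a time.

For each index $\nu$ of $N$, let $\alpha_\nu$ be the last copy of $A$ on one of its two tracks. Count the shared terminal block as part of the other track. Deleting all vertices $\alpha_\nu$ splits the incidence graph into graphs $H_B$, one for each tensor $B$, with no edges between them. Each $H_B$ has pathwidth $k+O(1)$. Its outside neighbors are vertices $\alpha_\nu$ for indices $\nu$ of $B$.

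The indices of $B$ form a clique of the line graph, so they lie in one bag. Replace each $\nu$ by $\alpha_\nu$ in the given decomposition and apply Lemma 1. The resulting width is $w+k+O(1)$, with a constant that depends only on the gadgets of Lemma 6. ∎

The closest earlier technique is that of Curticapean, Lindzey and Nederlof [9], who turn the rank of a compatibility matrix into a lower bound for counting Hamiltonian cycles. They work with matrices of constant size, whose inverses can be built into gadgets. For an infinite language, the size and rank of $M$ grow with the input. Part 3 keeps the width bounded in that setting.

### 5.3 Removing the Weights

The construction uses negative weights. Over relations, these can be removed at an additive cost in width.

**Theorem 7.** *Let $\Gamma$ be a language of relations that is not affine. Then $\mathrm{WMC}(\Gamma)$ reduces to $\mathrm{MC}(\Gamma)$ by a polynomial-time Turing reduction that increases the width of a tree or path decomposition by at most a constant.*

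*Proof.* We first restrict the weights to a finite set. We then simulate these weights using pins, and finally remove the pins.

**Part 1: Using finitely many weights.** Scale the weights of each variable $x$ to integers, and write $W(x,b)=\sum_{l=1}^\ell\delta_{b,l}2^{\ell-l}$ with $\delta_{b,l}\in\{-1,0,1\}$. This is the upper right entry of
$$\prod_{l=1}^{\ell}\begin{pmatrix}1&\delta_{b,l}\\0&2\end{pmatrix}.$$
The weight is thus realized by a chain of ternary functions attached to $x$, drawn from a finite set. Replace these functions by the gadgets of Lemma 6. All weights are now products of unary functions from a fixed finite set. By Lemma 1, the width grows by a constant.

**Part 2: Interpolating the weights.** We claim that one constraint with pins realizes a unary function $(\alpha,\beta)$ with distinct positive values. Pin arguments of a non-affine member of $\Gamma$ for as long as the result stays non-affine. Let $S_0$ and $S_1$ be the relations obtained by further pinning the first remaining argument. Both are affine and nonempty, and their direction spaces $L_0$ and $L_1$ are distinct.

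If $|S_0|\ne|S_1|$, the first argument proves the claim. So assume the sizes are equal. If some coordinate is constant on exactly one of $S_0$ and $S_1$, its counts have ratio $3:1$, which again proves the claim.

Otherwise, let $Y$ be the common set of nonconstant coordinates. For $j\in Y$, pinning coordinate $j$ to 0 gives an affine relation. Its two halves must have the same direction space, so $L_0\cap\{x_j=0\}=L_1\cap\{x_j=0\}$. This is a hyperplane in both spaces, and hence equals $L_0\cap L_1$. Every vector of $L_0\setminus L_1$ is therefore the indicator vector of $Y$. So is every vector of $L_1\setminus L_0$. These two sets are nonempty and disjoint, a contradiction.

Suppose the $i$th unary function occurs $n_i$ times. The count is a homogeneous polynomial of degree $n_i$ in its two values. Replacing each occurrence by $k_i$ copies of the gadget above evaluates this polynomial at $(\alpha^{k_i},\beta^{k_i})$. The choices $0\le k_i\le n_i$ give polynomially many instances, from which interpolation recovers the count. Lemma 1 again bounds the width.

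**Part 3: Removing the pins.** We follow the pinning argument of [11]. Merge the variables pinned to 0 into one variable $y_0$, and those pinned to 1 into $y_1$. Let $Z_{ab}$ be the count with $y_0=a$ and $y_1=b$. We need $Z_{01}$. The count without pins, minus the count with $y_0$ and $y_1$ identified, is $Z_{01}+Z_{10}$.

If every member of $\Gamma$ is invariant under complementing all arguments, then $Z_{01}=Z_{10}$. Otherwise, some $F\in\Gamma$ accepts a string $a$ and rejects its complement. Adding $F(y_{a_1},\dots,y_{a_n})$ then preserves $Z_{01}$ and makes $Z_{10}$ zero. This part adds at most three vertices to each bag. ∎

## 6. Classifying Constraint Languages

### 6.1 Fixed-Parameter Tractability

**Theorem 8.** *Let $\Gamma$ be a language.*

1. *If $\Gamma$ is of product type or $\rho_\Gamma(s)=s^{o(1)}$, then $\mathrm{WMC}(\Gamma)$ has a randomized fixed-parameter algorithm for treewidth.*
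2. *Otherwise, a randomized fixed-parameter algorithm, even for pathwidth, would give an infinite set of integers $m$ on which, for all $k$, the $k$-cliques of $m$-vertex graphs are counted by circuits of size $f(k)m^{O(1)}$.*
3. *If $\Gamma$ is not of product type, and a member of flattening rank at least $m$ can be constructed in time $\mathrm{poly}(m)$, then $\mathrm{WMC}(\Gamma)$ is #W[1]-hard for pathwidth under randomized Turing reductions.*

*For a language of relations, all three statements hold for $\mathrm{MC}(\Gamma)$ with "affine" in place of "of product type".*

*Proof.* Suppose $\rho_\Gamma(s)=s^{o(1)}$. A decomposition of width at most $2w+1$ can be found in time $2^{O(w)}\mathrm{poly}(|\varphi|)$ [21]. Theorem 4 then runs in time $\rho_\Gamma(|\varphi|)^{O(w+1)}\mathrm{poly}(|\varphi|)$. For each $w$, the first factor is at most $f(w)|\varphi|$ for some number $f(w)$.

The exceptional classes are the classical easy cases [10, 11], so we only need to recover their structure from the encoding. A random probe tests whether a pinning of $A$ is identically zero. If $A\ne0$, such tests find a string $a$ in its support.

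For product type, the tests also find the constant coordinates and the pairs with constant $x_i\oplus x_j$. The nonconstant coordinates fall into classes that flip together, and one more entry per class gives the weight of flipping it. After substituting these factors, each connected component of the instance has at most two contributing assignments.

For an affine relation, find for each $i$ a solution that first differs from $a$ at $i$, if there is one. The differences form a basis of the direction space. Gaussian elimination then counts the solutions of an unweighted instance. This proves statement 1.

For hardness, take an $m$-vertex graph and $k\ge3$. Use one adjacency matrix for each pair of clique positions, and join the occurrences of each position by a tree of copy tensors of arity at most 3. The resulting network has domain size $m$ and $O(k^2)$ indices. Its contraction is $k!$ times the number of $k$-cliques. Given $A\in\Gamma$ with $\rho(A)\ge m$, Theorem 5 converts it to an instance of pathwidth $O(k^2)$ and size $\mathrm{poly}(|A|,m,k)$.

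If $\rho_\Gamma(s)$ is not $s^{o(1)}$, then $\rho_\Gamma(s)\ge s^\varepsilon$ for some $\varepsilon>0$ and infinitely many $s$. For the corresponding $m=\lfloor s^\varepsilon\rfloor$, a suitable $A$ has size $\mathrm{poly}(m)$. Hard-wire $A$ and its preprocessing. Amplify the assumed algorithm and fix random bits that work for all $m$-vertex graphs. This gives the circuits of statement 2.

For statement 3, construct $A$ with $\rho(A)\ge m^4$. Lemmas 2 and 3 find a flattening of rank at least $m$ in randomized polynomial time. The reduction is then uniform, and counting $k$-cliques is #W[1]-complete [22].

Finally, a non-affine language of relations is not of product type, so Theorem 7 transfers both hardness statements to $\mathrm{MC}(\Gamma)$. ∎

The nonexistence of the circuits in statement 2 is the nonuniform, almost-everywhere form of FPT ≠ #W[1] that we assume. It is stated this way because an arbitrary language may be undecidable, or may have members only at widely separated sizes. The hard examples in Table 1 all satisfy the uniform hypothesis of statement 3.

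| Constraint on $n$ variables | Flattening rank | Status for treewidth |
|---|---|---|
| OR, XOR, Exactly-One | at most $2$ | fixed-parameter |
| Exactly $k$, with $k=n^{o(1)}$ | at most $k+1$ | fixed-parameter |
| Exactly $k$, with $k=\lceil n^\varepsilon\rceil$ and $0<\varepsilon<1$ | $k+1$ for large $n$ | #W[1]-hard |
| $x_1\le x_2\le\dots\le x_n$ | at least $\lfloor n/2\rfloor$ | #W[1]-hard |
| An address selects which of $q=\lceil\log^2n\rceil$ disjoint clauses must hold | at most $2q$ | fixed-parameter |

*Table 1: Consequences of Theorem 8, with or without weights. Each family is taken together with all clauses and has encodings of size $\mathrm{poly}(n)$.*

The last two rows show how the criterion differs from decision-diagram width. The ordering constraint has a diagram of constant width, but its flattening between odd and even positions contains a large bidiagonal matrix. The selection constraint is a sum of $2q$ products of unary functions. Yet a diagram that reads the address last has superpolynomial width $2^{\Omega(q)}$.

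### 6.2 The Optimal Base for Finite Languages

For finite $\Gamma$, let $\rho(\Gamma)$ be the largest flattening rank of a member. Let $b(\Gamma)$ be the infimum of all $b\ge1$ such that $\mathrm{WMC}(\Gamma)$ can be solved in deterministic time $b^w|\varphi|^{O(1)}$, given a path decomposition of width $w$.

The *primal pathwidth SETH* [13] asserts that, for every $\varepsilon>0$, 3-SAT cannot be solved in time $(2-\varepsilon)^w|\varphi|^{O(1)}$ given a width-$w$ path decomposition of the primal graph.

**Theorem 9.** *There is an absolute constant $\gamma\in[0,1]$ such that*
$$b(\Gamma)=\rho(\Gamma)^\gamma$$
*for every finite language $\Gamma$ that is not of product type. If the primal pathwidth SETH holds, then $\gamma=1$. For a finite non-affine language of relations, $\mathrm{MC}(\Gamma)$ has the same optimal base.*

*Proof.* Let $\Gamma$ and $\Gamma'$ be two such languages, with flattening ranks $r,r'\ge2$. On a path decomposition of width $w$, the algorithm of Theorem 4 for $\Gamma$ is a circuit of linear maps on $w+1$ registers of dimension $r$. Each vertex occupies a register while it is in the bag, and idle registers hold a fixed basis vector. Each gate acts on at most two registers.

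Fix $t$ and group the registers into blocks of at most $t$. Embed each block in $t'=\lceil t\log r/\log r'\rceil$ registers of dimension $r'$, padding with zeros. With its initial and final vectors, the circuit becomes a tensor network with domain size $r'$ and arity at most $4t'$. For each gate, form a bag from the current indices and the outputs of that gate. This is a path decomposition of the line graph, of width at most $t'\lceil(w+1)/t\rceil+2t'$.

Apply Theorem 5 to a member of $\Gamma'$ of flattening rank $r'$, with its preprocessing fixed in advance. In polynomial time we get an equivalent instance of $\mathrm{WMC}(\Gamma')$ of width $(t'/t)w+O(t')$. Hence $b(\Gamma)\le b(\Gamma')^{t'/t}$. Letting $t$ grow gives
$$\frac{\log b(\Gamma)}{\log r}\le\frac{\log b(\Gamma')}{\log r'}.$$
By symmetry these ratios have a common value $\gamma$, and Theorem 4 gives $\gamma\le1$.

The language of clauses with at most three literals has flattening rank 2. A path decomposition of the primal graph yields one of the incidence graph whose width is larger by at most one. So $\gamma<1$ would refute the primal pathwidth SETH. The unweighted statement follows from Theorem 7. ∎

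For example, under this hypothesis, adding the constraint "exactly two of four" to 3-CNF raises the optimal base from 2 to 3. Regrouping states between alphabets is standard in width-preserving reductions [13, 23]. The identity in Theorem 9 is unconditional, and none of our results assumes the Exponential Time Hypothesis. This matters in view of a recently announced refutation of its counting version [24].

## 7. Conclusions and Future Work

We showed that, in a Boolean language not of product type, any constraint of flattening rank $r$ can simulate a tensor index of dimension $r$. Together with **Factor-Tree**, this identifies the languages with randomized fixed-parameter counting algorithms and gives the optimal pathwidth base of every finite language, under the assumptions stated above. The criterion can also be tested, since random flattenings estimate the rank of a constraint up to a fourth power.

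We have not determined the optimal base for treewidth. For a finite language not of product type, Theorem 4 bounds it by $r^2$, and under the primal pathwidth SETH it is at least $r$. The gap is the cost of the merge maps at join nodes.

Theorem 4 gives randomized polynomial time for every fixed width when $\rho_\Gamma$ is polynomially bounded. We do not know whether superpolynomial rank always causes hardness at some fixed width, because the size of our simulation grows with the rank it uses.

Finally, the **Constraint-Track** method relies on cancellation and on the positivity of $MM^{\mathsf T}$. It therefore does not classify satisfiability, approximate counting or counting modulo a prime. Finding the right measures for these problems is a natural next step.
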